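# Provable Near-Optimality of RLVR for Reasoning Models: Learning to Backtrack Is a Convex Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) is credited with teaching language models to search. Existing analyses of the training process cover symmetric graphs that the trained model traverses exhaustively. We treat arbitrary distributions over exponentially large search trees with one solution each, and linear-softmax policies with a backtrack action over arbitrary features. We prove that the expected search time is log-convex in the parameters, so policy gradient converges globally. When the training mixture contains easier problems, polynomially many truncated rollouts come within a factor $1+\varepsilon$ of the best policy in the class, outside an event of probability $\delta$. In a general model of noisy intermediate feedback, a backtracking policy is within a factor $O(D^2\log b)$ of *every* search algorithm, where $D$ is the depth and $b$ the branching factor. Finally, we give a task on which RLVR trains and searches in polynomial time, while every learner trained on golden paths needs $\Omega(2^D)$ verifier calls under every inference-time strategy.

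## 1 Introduction

Reasoning models solve hard problems by producing a long chain of thought (CoT), in which they try a line of attack, abandon it, and try another. The space of partial solutions is exponentially large. A useful model must therefore infer from imperfect evidence when to continue and when to retreat, on problems it has not seen.

Two post-training methods might teach this. Supervised fine-tuning (SFT) imitates correct solutions. RLVR learns from the model's own attempts, scored by an outcome verifier.

Wei and Kim (2026) compared the two on one symmetric graph, using a tabular policy and exact gradients. They showed that RLVR learns to leave dead ends, while the SFT model takes exponentially long to do so. Their result leaves two gaps. First, the learned policy searches a fixed graph blindly. Second, the separation depends on how the SFT model is run: restarting it at each wrong leaf matches RLVR up to a constant. This leads to the question:

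> *If a family of problems can be searched efficiently at all, does RLVR learn to do so, and could golden solutions have taught the same thing?*

**Our contributions.** We model a problem as a tree of partial solutions with one correct leaf. The policy is a softmax over frozen features with an additional backtrack action.

- **Convexity (Theorem 1).** For every problem distribution, feature map and base model, the expected search time is log-convex. With two solutions per problem, minimizing it is NP-hard even approximately (Proposition 1).
- **Polynomial training cost (Theorem 2).** On a mixture that includes easier problems, truncated rollouts and outcome feedback suffice to compete with the best policy in the class. The bound needs no realizability or margin assumption. It does not depend on the tree size, the feature dimension, or the base model's search time.
- **Near-optimality among all algorithms (Theorem 3).** Under noisy intermediate feedback, an explicit backtracking policy is within $O(D^2\log b)$ of the best algorithm with unlimited memory. If the features express this policy, RLVR attains that guarantee.
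- **Separation from all golden-path learners (Theorem 4).** An exponential gap holds for every architecture, loss, amount of golden data, and inference-time search procedure.

Complete proofs are in the appendices.

## 2 Related Work

**Backtracking in LLM reasoning.** Besides Wei and Kim (2026), the closest dynamical analysis is that of Yang et al. (2026). They show that population policy gradient teaches a two-head transformer depth-first search. Their training and search bounds grow with the number of leaves. Shalev-Shwartz and Shashua (2025) and Wolf et al. (2026) obtain efficient search by assuming that the model can locate, or learn to locate, its first error. Rohatgi et al. (2025), following Sinclair and Jerrum (1989), sample with a reversible walk on the tree of prefixes, guided by a given value function. Our policies are walks of this kind, with weights learned from outcomes.

**RL versus SFT.** General policy-gradient guarantees involve distribution-mismatch and approximation terms (Agarwal et al., 2021). Mousavi-Hosseini and Erdogdu (2026) study linear-softmax models with a unique correct response, as we do. They assume a token-level margin, under which the best policy needs no search. They also show that outcome rewards can require exponentially many queries on prompts the base model does not cover. Curricula are a known remedy (Florensa et al., 2017; Rajaraman et al., 2026), and we use one. Setlur et al. (2025) prove a gap between verifier-based and verifier-free training that is polynomial in the horizon.

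**Reasoning as tree search.** Orseau et al. (2023) minimize a convex *upper bound* on the cost of Levin tree search. Their regret bound is relative to the solutions already found, and they ask for guarantees that cover searching and learning together. Our convex function is the exact RLVR cost, and our bound includes the cost of finding solutions. Our update contrasts explored nodes with the solution path, as do Daumé and Marcu (2005) and Song et al. (2018). Here that contrast turns out to be the policy gradient itself.

We use several classical tools: hitting times of walks on trees (Lyons and Peres, 2016), online gradient descent (Zinkevich, 2003), square-root sampling (Press, 2009), and the guessing inequality that Arikan (1996) applied to sequential decoding.

## 3 Problem Formulation

### 3.1 CoT as tree search

A *problem* $x$ is a rooted tree of depth at most $D$, with at most $b$ children per node and one distinguished leaf, the *solution*. Nodes represent partial chains of thought. The path from the root to the solution is $z_0,\dots,z_K$, where $1\le K\le D$. The verifier reports only whether a leaf is the solution.

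Each non-root node $v$ has a base logit $\ell_0(v)\in\mathbb R$ and a feature vector $\phi(v)\in\mathbb R^d$ with $\|\phi(v)\|\le1$. Both are revealed when the parent of $v$ is visited. Problems, including their logits and features, are drawn from an arbitrary distribution $\mathcal P$.

### 3.2 The policy

At a node $u$, the policy $\pi_\theta$ takes a softmax over the following actions:

- move to a child $v$, with logit $\ell_\theta(v)=\ell_0(v)+\langle\theta,\phi(v)\rangle$;
- backtrack to the parent, with logit $0$, unless $u$ is the root.

Fixing the backtrack logit at zero is only a normalization. The base model is $\theta=0$.

A rollout $X_0,X_1,\dots$ starts at the root and ends at the first time $\tau$ it reaches the solution. We write
$$H_x(\theta)=\mathbb E_\theta[\tau],\qquad H(\theta)=\mathbb E_{x\sim\mathcal P}H_x(\theta).$$
We assume $H(0)<\infty$, although it may be exponentially large.

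The graph of Wei and Kim becomes such a tree when parallel edges are merged. The policy classes differ: theirs sees the last edge traversed, whereas ours sees the whole current prefix but no abandoned branch.

### 3.3 Post-training

**SFT.** A *golden demonstration* consists of a solution path, together with the features and base logits of all actions available along it. A *golden-path learner* is any algorithm whose training data are golden demonstrations.

**RLVR.** As in Wei and Kim (2026), the reward is one for reaching the solution, minus the rollout length. The objective is thus $J(\theta)=1-H(\theta)$. No demonstrations are given.

## 4 Main Results

### 4.1 Notation

Write $v\succeq u$ if $v$ lies in the subtree rooted at $u$, and $|v|$ for the depth of $v$. We name each edge by its deeper endpoint. With sums over non-root $u$, define
$$\Phi(v)=\sum_{u\preceq v}\phi(u),\qquad c_\theta(v)=\exp\sum_{u\preceq v}\ell_\theta(u).$$
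For $t<\tau$, let $v_t$ be the edge between $X_t$ and $X_{t+1}$. Let $y_t$ be the first node of the solution path that is not among $X_0,\dots,X_t$. Define
$$\xi_t=\Phi(v_t)-\Phi(y_t),\qquad\text{so that }\|\xi_t\|\le2D.$$

### 4.2 The RLVR Landscape

**Theorem 1 (Convexity and global convergence).** *The function $\log H$ is convex, its Hessian is at most $4D^2I$, and*
$$\nabla J(\theta)=-\mathbb E_x\mathbb E_\theta\sum_{t<\tau}\xi_t.\tag{1}$$
*Starting from $\theta=0$, the following hold for every $\theta^*\in\mathbb R^d$.*

1. *The flow $\dot\theta=\nabla J$ satisfies $H(\theta(t))\le H(\theta^*)+\|\theta^*\|^2/(2t)$.*
2. *After $n$ steps of $\theta\leftarrow\theta+\nabla J(\theta)/(4D^2H(\theta))$, we have $H(\theta)\le H(\theta^*)\exp(2D^2\|\theta^*\|^2/n)$.*

Equation (1) is a credit-assignment rule. A wrong step is charged for the time spent in its subtree. A correct step is credited with the time spent outside its subtree after it first became available.

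The assumption of a single solution cannot simply be dropped.

**Proposition 1.** *Suppose problems may have two solutions, and a rollout stops at either. Given an explicit finite distribution of depth-one problems, it is NP-hard to distinguish $\inf_\theta H\le3$ from $\inf_\theta H\ge2^d$.*

### 4.3 RLVR from Truncated Rollouts

Theorem 1 does not bound training cost, because a single rollout of the base model may be exponentially long. We therefore truncate the estimator in (1).

**Algorithm 1.** Fix a closed convex set $\Theta\ni0$, a budget $N$ and a step size $\eta$. Set $\theta_1=0$. In round $i=1,\dots,n$:

1. Draw a fresh training problem.
2. Run a *main rollout* of $\pi_{\theta_i}$ for at most $N$ steps. Make further attempts on the same problem, called *exploration*.
3. If any attempt found the solution, set $g_i=\sum_{t<\min(\tau,N)}\xi_t$ along the main rollout. Otherwise set $g_i=0$.
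4. Set $\theta_{i+1}=\mathrm{Proj}_\Theta(\theta_i-\eta g_i)$.

The output $\hat\theta$ is a uniformly random one of $\theta_1,\dots,\theta_n$.

A learner that never succeeds gets no signal, so we include easier problems. They come in levels $k=1,\dots,D$, and level $D$ is $\mathcal P$ itself. Fix $\varepsilon,\delta\in(0,1]$. Either of the following settings suffices.

**(A) Shorter problems.** A level-$k$ problem is a draw from $\mathcal P$ cut at depth $k$, with solution $z_{\min(k,K)}$. Exploration runs the policy for $N$ steps on the tree cut at depth $k-1$. It then submits every leaf of the level-$k$ tree that was visited or whose parent was visited. Any $\Theta$ is allowed, including $\mathbb R^d$.

**(B) Partly solved problems.** A level-$k$ problem is the subtree rooted at $z_{\max(K-k,0)}$ in a draw from $\mathcal P$. Assume $\pi_\theta(z_j\mid z_{j-1})\ge\gamma>0$ almost surely, for all $j$ and all $\theta\in\Theta$. Bounded logits ensure this. Exploration consists of $m=\lceil\gamma^{-2}N\ln(2D/\delta)\rceil$ further rollouts, each of at most $N+1$ steps. Training is then entirely on-policy.

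Each round uses level $D$ with probability $1-\varepsilon/3$, and a uniformly random level otherwise. Since draws are independent, the learner never receives a verdict on an intermediate step of the problem it is solving.

**Theorem 2 (Polynomial training cost).** *Suppose some $\theta^*\in\Theta$ has $\|\theta^*\|\le R$ and $H(\theta^*)\le H^*$, where $R\ge1$. Run Algorithm 1 in setting (A) or (B) with*
$$N=\Big\lceil\frac{8DH^*}{\varepsilon\delta}\Big\rceil,\qquad n=\Big\lceil\Big(\frac{54D^2R}{\varepsilon^2\delta}\Big)^2\Big\rceil,\qquad\eta=\frac{R}{2DN\sqrt n}.$$
*Then one rollout of $\pi_{\hat\theta}$ on a fresh problem from $\mathcal P$ satisfies*
$$\Pr(\tau>N)\le\delta,\qquad\mathbb E\big[\tau\,\mathbf 1\{\tau\le N\}\big]\le(1+\varepsilon)H^*,$$
*where the randomness includes training. The total number of steps and verifier calls in training is $O(bD^5R^2H^*/(\varepsilon^5\delta^3))$ in setting (A). In setting (B) it is $O(nmN)$, which is polynomial in $D,R,H^*,1/\gamma,1/\varepsilon,1/\delta$.*

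Training cost is thus governed by the search time of the *best* policy, even when the base model needs exponential time.

### 4.4 Optimality among All Search Algorithms

Our policies forget abandoned branches. We now show that this costs little when intermediate results carry noisy evidence of correctness.

Fix a tree with all leaves at depth $D$. Each internal node $u$ displays an observation $o_u$ from a finite set. Let $h_u$ consist of $u$ and the observations at its strict ancestors. A *noisy-feedback task* is generated from the root downward by three arbitrary, strictly positive kernels:

- If $u$ is on the solution path, then $o_u\sim P(\cdot\mid h_u)$, and the path continues to the child $v$ with probability $p(v\mid h_u,o_u)$.
- Otherwise, $o_u\sim Q(\cdot\mid h_u)$.

At the root the observation is the prompt, and we set $Q=P$. The feature and base logit of $v$ are functions of $h_v$.

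A *search algorithm* starts with the root open. It repeatedly opens a child of any open node and sees its observation, or the verifier's verdict at a leaf. It knows $p,P,Q$ and has unlimited memory and computation. Let $\mathrm{OPT}$ be the least expected number of nodes opened up to and including the solution.

**Theorem 3 (Backtracking is near-optimal).** *In every noisy-feedback task, the policy that gives each child $v$ of $u$ the logit*
$$\ell^*(v)=\tfrac12\log p(v\mid h_u,o_u)+\tfrac12\log\frac{P(o_u\mid h_u)}{Q(o_u\mid h_u)}\tag{2}$$
*has expected search time at most $2D(1+D\ln b)\,\mathrm{OPT}$.*

The first term of (2) is the ideal SFT policy at temperature two. The second controls backtracking. It depends on $Q$, which governs only the observations on wrong branches.

**Corollary 1.** *Suppose some $\theta^*\in\Theta$ with $\|\theta^*\|\le R$ satisfies $|\ell_{\theta^*}-\ell^*|\le1/D$ everywhere. Then Theorem 2 holds with $H^*=2e^2D(1+D\ln b)\,\mathrm{OPT}$.*

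In particular, take $R$ and $b$ polynomial in $D$ and use setting (A). If any algorithm searches the task in polynomial expected time, then RLVR learns a polynomial-time search policy with polynomial training cost, without knowing $p$, $P$ or $Q$.

### 4.5 Separation in Inference-time Efficiency

**Theorem 4 (Separation from all golden-path learners).** *For every $D\ge3$ there is a finite family of distributions $\mathcal P_s$ over binary trees of depth $D$, with $d\le D^3$ and zero base logits, such that the following hold.*

1. *For every $s$, Algorithm 1 trains in $\mathrm{poly}(D,1/\delta)$ steps in either setting, without knowing $s$. Its output solves a fresh problem within $\lceil240D^3/\delta\rceil$ steps with probability at least $1-\delta$.*
2. *Take any golden-path learner that knows the family but not $s$, and give it unlimited demonstrations from all levels. At test time, give it all features of the test tree, unlimited computation and $T$ verifier calls. Its success probability, averaged over $s$, is at most $T2^{-D}$.*

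Part 2 covers restarts, best-of-$T$ sampling, tree search, and reward models trained on the demonstrations. The learner's only handicap is that it never enters a wrong branch during training. Some restriction is unavoidable: a learner holding both the solution and the whole tree can simulate the verifier and run RLVR itself.

## 5 Overview of Proofs

### 5.1 Convexity

The policy is the random walk with edge weights $c_\theta$. Split a rollout into stages, where stage $k$ consists of the steps with $y_t=z_k$. The expected number of crossings of each edge in a stage has a classical form.

**Lemma 1.** *The expected number of steps $t<\tau$ with $y_t=z_k$ and $v_t=v$ is $2c_\theta(v)/c_\theta(z_k)$ if $v\not\succeq z_k$. It is $1$ if $v=z_k$, and $0$ otherwise. Hence, summing over non-root $v$,*
$$H_x(\theta)=\sum_{k=1}^K\Big(1+2\sum_{v\not\succeq z_k}\frac{c_\theta(v)}{c_\theta(z_k)}\Big).\tag{3}$$

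All softmax normalizers have cancelled. This gives our central identity.

**Lemma 2 (Reweighting).** *For all $\theta,\theta'$ and every problem $x$,*
$$H_x(\theta')=\mathbb E_\theta\sum_{t<\tau}\exp\langle\theta'-\theta,\xi_t\rangle .$$

So $H$ is a Laplace transform, and Theorem 1 follows.

### 5.2 Truncated training

Truncating rollouts and discarding unsolved problems both bias the gradient. However, the terms in Lemma 2 are nonnegative, so dropping any of them preserves an inequality. This yields a bound that holds for every exploration rule. Let $F_i$ be the event that round $i$ finds the solution, and $\tau_i$ the untruncated length of its main rollout.

**Lemma 3.** *Let $\theta^*\in\Theta$ have norm at most $R$ and expected search time at most $H^*$ on the training distribution. With $\eta=R/(2DN\sqrt n)$,*
$$\frac1n\sum_{i=1}^n\mathbb E\big[\min(\tau_i,N)\mathbf 1_{F_i}\big]\le H^*+\frac{2DNR}{\sqrt n}.$$

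Thus the policy quickly solves almost everything that exploration can solve. Exploration, in turn, solves level $k$ about as often as the policy solves level $k-1$. Failure probabilities therefore add across levels and do not compound.

### 5.3 Optimality and separation

Under (2), the weight of an edge is the square root of the likelihood weight of its prefix. Formula (3) bounds the search time by second moments of sums of these roots. Arikan's argument, applied at each depth, bounds the same moments by the cost of any algorithm.

For Theorem 4, a wrong step displays a fixed but unknown symbol, and a correct step displays a random one. Golden paths never reveal the fixed symbol, and within a single problem it looks random too.

## 6 Conclusion

With a backtrack action and one solution per problem, length-penalized RLVR is a convex problem. It can be trained at polynomial cost from outcome feedback, it competes with all search algorithms under noisy feedback, and it can learn what no quantity of golden paths reveals.

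The results have limits. Only the last layer is trained, and training uses easier problems. Theorem 2 excludes a $\delta$-fraction of rollouts from its average. It also uses the estimator (1). REINFORCE has the same mean before truncation, so Theorem 1 covers its population dynamics, but we prove no polynomial bound for truncated REINFORCE.

## Appendix A. The RLVR Landscape

**Proof of Lemma 1.** Write $c=c_\theta$. At a non-root node $u$, multiply all softmax weights by $c(u)$. The backtrack action then has weight $c(u)$, and each child $v$ has weight $c(v)$. At the root, the children already have weights $c(v)$. So the walk leaves any node $u$ along an incident edge $v$ with probability $c(v)/C(u)$, where $C(u)$ is the total weight of the edges at $u$. The tree is finite and the weights are positive, so all hitting times have finite mean.

Stage $k$ runs from the first visit to $z_{k-1}$ until the first visit to $z_k$. Apart from its last step, it is a closed walk in the tree $U=\{u:u\not\succeq z_k\}$. It therefore crosses each edge of $U$ equally often in both directions.

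Let $\mu(u)$ be the expected number of steps of stage $k$ that start at $u$. For an edge $v$ of $U$ with endpoints $u,u'$, we get
$$\mu(u)\frac{c(v)}{C(u)}=\mu(u')\frac{c(v)}{C(u')}.$$
Hence $\mu/C$ is constant on $U$. The edge $z_k$ is crossed exactly once, so the constant is $1/c(z_k)$. Each edge $v$ of $U$ is thus crossed $c(v)/c(z_k)$ times in each direction in expectation. ∎

**Proof of Lemma 2.** On a step with $y_t=z_k$ and $v_t=v$,
$$\exp\langle\theta'-\theta,\xi_t\rangle=\frac{c_{\theta'}(v)/c_{\theta'}(z_k)}{c_\theta(v)/c_\theta(z_k)}.$$
By Lemma 1, this factor converts the expected number of such steps under $\theta$ into the expected number under $\theta'$. Sum over $k$ and $v$. ∎

**Proof of Theorem 1.** Define $\nu(A)=\mathbb E_x\mathbb E_0\sum_{t<\tau}\mathbf 1\{\xi_t\in A\}$. This is a finite measure of mass $H(0)$ on the ball of radius $2D$. Lemma 2 gives
$$H(\theta)=\int e^{\langle\theta,\xi\rangle}\,\nu(d\xi).$$
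So $H$ is finite and smooth. The Hessian of $\log H$ is the covariance of $\xi$ under the probability measure proportional to $e^{\langle\theta,\xi\rangle}\nu(d\xi)$. It therefore lies between $0$ and $4D^2I$. Averaging Lemma 2 over $x$ and differentiating in $\theta'$ at $\theta'=\theta$ gives (1).

*Part 1.* Along the flow, $H$ is nonincreasing and $\|\nabla H\|\le2DH$, so the flow exists for all time. Since $H$ is convex,
$$\frac{d}{dt}\,\tfrac12\|\theta-\theta^*\|^2=\langle\nabla H(\theta),\theta^*-\theta\rangle\le H(\theta^*)-H(\theta).$$
Integrate and use the monotonicity of $H(\theta(t))$.

*Part 2.* This is gradient descent on $f=\log H$ with step $1/L$, where $L=4D^2$. For one step $\theta\to\theta^+$, smoothness and then convexity give
$$f(\theta^+)\le f(\theta)-\frac{\|\nabla f(\theta)\|^2}{2L}\le f(\theta^*)+\frac L2\big(\|\theta-\theta^*\|^2-\|\theta^+-\theta^*\|^2\big).$$
Sum over the $n$ steps and use the monotonicity of $f$ along the iterates. ∎

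**Proof of Proposition 1.** Consider a root with one wrong leaf of logit $0$, and with solution leaves of total softmax weight $S$. The expected number of wrong visits is $1/S$, so the expected search time is $1+2/S$.

Take a 3-CNF formula with $d$ variables and $M$ clauses, each on three distinct variables. Put $B=\lceil10\ln(2^d(d+M))\rceil$. Let $\mathcal P$ be uniform on the following $d+M$ problems of the above form.

- For variable $i$, there are two solutions, with logits $\theta_i-B$ and $-\theta_i-B$.
- For clause $C$, there is one solution, with logit $(L_C(\theta)+B)/3$. Here $L_C$ adds $\theta_i$ for each positive literal and $-\theta_i$ for each negated literal.

All features have norm at most one. A satisfying assignment, encoded as $\theta\in\{\pm B\}^d$, gives $S\ge1$ in every problem. Hence $H(\theta)\le3$.

Conversely, suppose $H(\theta)<2^d$. Then every problem has search time below $e^{B/10}$. Variable problem $i$ has search time at least $e^{B-|\theta_i|}$, so $|\theta_i|>0.9B$. If the signs of $\theta$ violated a clause, its logit would be below $-1.7B/3$, and its search time would exceed $e^{B/2}$. So these signs satisfy the formula. ∎

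## Appendix B. RLVR from Truncated Rollouts

**Proof of Lemma 3.** For the analysis, continue the main rollout until it reaches the solution. The inequality $a\ge1-e^{-a}$ gives, for every outcome,
$$\langle g_i,\theta_i-\theta^*\rangle\ \ge\ \min(\tau_i,N)\mathbf 1_{F_i}-\sum_{t<\tau_i}e^{\langle\theta^*-\theta_i,\xi_t\rangle}.$$
Given $\theta_i$ and the problem $x$, the last sum has mean $H_x(\theta^*)$ by Lemma 2. Therefore
$$\mathbb E\big[\min(\tau_i,N)\mathbf 1_{F_i}\big]\le H^*+\mathbb E\langle g_i,\theta_i-\theta^*\rangle.\tag{4}$$

Projection does not increase the distance to $\theta^*$, and $\|g_i\|\le2DN$. Hence
$$2\eta\langle g_i,\theta_i-\theta^*\rangle\le\|\theta_i-\theta^*\|^2-\|\theta_{i+1}-\theta^*\|^2+4\eta^2D^2N^2.$$
Summing gives $\sum_i\langle g_i,\theta_i-\theta^*\rangle\le2DNR\sqrt n$. Now average (4) over $i$. ∎

Let $H_k(\theta)$ be the expected search time at level $k$. Let $f_k(\theta)$ be the probability that $\tau>N$ at level $k$, and set $f_0=0$.

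**Lemma 4.** *In both settings, for every $\theta\in\Theta$ and every $k$, we have $H_k(\theta)\le H(\theta)$. Moreover, exploration at level $k$ fails with probability at most $f_{k-1}(\theta)+\delta/(2D)$.*

*Proof.* Cutting the tree, or passing to a subtree, deletes terms from (3) and leaves the remaining ratios unchanged. This proves the first claim.

For the second, let $x$ and $x'$ be the level-$k$ and level-$(k-1)$ problems obtained from the same draw. Let $\rho$ be the probability that a rollout on $x'$ has $\tau\le N$, with $\rho=1$ when $k=1$. It suffices to bound the failure probability of exploration on $x$ by $1-\rho+\delta/(2D)$.

*Setting (A).* When $k=1$, all children of the root are submitted. Otherwise, the exploring walk is a rollout on $x'$ until it first visits the solution of $x'$. If that happens, the solution of $x$ is submitted. So exploration fails with probability at most $1-\rho$.

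*Setting (B).* We claim that each exploring rollout succeeds with probability at least $\gamma^2\rho/N$. This is immediate if $k=1$ or $x=x'$.

Otherwise, the root $u$ of $x'$ is an internal node and a child of the root of $x$. Let $q$ be the probability that a rollout on $x'$ succeeds within $N$ steps without returning to $u$. A rollout that succeeds within $N$ steps makes its last visit to $u$ at one of the times $0,\dots,N-1$. The union bound and the Markov property give $\rho\le Nq$.

A rollout on $x$ moves to $u$, and then to some child of $u$, with probability at least $\gamma^2$. Conditioned on this, from time $1$ it has the law of a rollout on $x'$ until it returns to $u$. It therefore succeeds within $N+1$ steps with probability at least $\gamma^2q$, which proves the claim.

Put $\lambda=m\gamma^2/N\ge\ln(2D/\delta)$. All $m$ rollouts fail with probability at most $e^{-\lambda\rho}$. By convexity,
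$$e^{-\lambda\rho}\le1-\rho+\rho e^{-\lambda}\le1-\rho+\frac{\delta}{2D}.\qquad∎$$

**Proof of Theorem 2.** Run one round with parameter $\hat\theta$ on a fresh level-$k$ problem, and let $F$ be the event that it finds the solution. Define
$$A_k=\mathbb E[\min(\tau,N)\mathbf 1_F],\qquad\bar f_k=\mathbb Ef_k(\hat\theta).$$
Let $q_k$ be the training probability of level $k$. Then $q_k\ge\varepsilon/(3D)$ and $q_D\ge1-\varepsilon/3$.

The problem in round $i$ is independent of $\theta_i$, so the left side of Lemma 3 equals $\sum_kq_kA_k$. By Lemma 4, $\theta^*$ has expected search time at most $H^*$ on the training mixture. Since $H^*\ge1$, we have $N\le9DH^*/(\varepsilon\delta)$, and so $2DNR/\sqrt n\le\varepsilon H^*/3$. Lemma 3 now gives
$$\sum_kq_kA_k\le(1+\varepsilon/3)H^*.$$
It follows that
$$A_D\le\frac{1+\varepsilon/3}{1-\varepsilon/3}H^*\le(1+\varepsilon)H^*,\qquad\sum_kA_k\le\frac{4DH^*}{\varepsilon}\le\frac{\delta N}{2}.$$
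The event $\{\tau\le N\}$ is contained in $F$, so the bound on $A_D$ proves the claim about the mean.

For the failure probability, Lemma 4 gives, at level $k$,
$$\bar f_k\le\Pr(F^c)+\Pr(F,\ \tau>N)\le\bar f_{k-1}+\frac{\delta}{2D}+\frac{A_k}{N}.$$
Summing over $k$ yields $\bar f_D\le\delta$.

Finally, a round costs $O(bN)$ steps and verifier calls in setting (A), and $O(mN)$ in setting (B). ∎

## Appendix C. Optimality among All Search Algorithms

**Proof of Theorem 3.** Let $\mathbb Q$ be the law under which every observation is drawn from $Q$. Define
$$w(v)=\prod_{u\to u'}p(u'\mid h_u,o_u)\frac{P(o_u\mid h_u)}{Q(o_u\mid h_u)},\qquad Y_k=\sum_{|v|=k}\sqrt{w(v)},$$
where the product runs over the edges from the root to $v$. Note that $w(v)$ depends only on observations at strict ancestors of $v$.

Fix a node $u$ of depth $k$. Consider the joint probability of the event $\{z_k=u\}$ and of given observations outside the subtree of $u$. It has a factor $P$ and a factor $p$ for each strict ancestor of $u$, and a factor $Q$ for every other internal node outside the subtree. Dividing by the probability of the same observations under $\mathbb Q$ leaves $w(u)$. So for every nonnegative function $\Psi$ of these observations,
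$$\mathbb E[\mathbf 1\{z_k=u\}\Psi]=\mathbb E_{\mathbb Q}[w(u)\Psi].\tag{5}$$

*Upper bound.* The logits (2) give $c(v)=\sqrt{w(v)}$. On the event $\{z_k=u\}$, the $k$-th term of (3) is
$$\Psi_u=1+2\sum_{v\not\succeq u}\sqrt{\frac{w(v)}{w(u)}}\ \le\ \frac{2}{\sqrt{w(u)}}\sum_{j=1}^DY_j.$$
The function $\Psi_u$ involves no observation in the subtree of $u$. Apply (5) to it, sum over $u$ and $k$, and use Cauchy–Schwarz:
$$H\le2\,\mathbb E_{\mathbb Q}\Big(\sum_{k=1}^DY_k\Big)^2\le2D\sum_{k=1}^D\mathbb E_{\mathbb Q}Y_k^2.\tag{6}$$

*Lower bound.* Fix a search algorithm. By conditioning on its random seed, we may take it to be deterministic. Let $G_k$ be the number of depth-$k$ nodes it opens up to and including $z_k$. Its cost is at least $\sum_kG_k$.

Given all observations, consider the run in which the verifier rejects every leaf. For $|u|=k$, let $r(u)$ be the position of $u$ among the depth-$k$ nodes opened in this run, or $\infty$ if $u$ is never opened. The finite values of $r$ at depth $k$ are distinct positive integers.

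Before opening $u$, the algorithm sees nothing in the subtree of $u$. So $r(u)$ is a function of the observations outside that subtree. If $z_k=u$, the real run agrees with this run until $u$ is opened, and hence $G_k=r(u)$. By (5),
$$\mathbb EG_k=\mathbb E_{\mathbb Q}\sum_{|u|=k}w(u)r(u).$$
We may assume this is finite. There are at most $b^k$ nodes of depth $k$, so, as in Arikan (1996),
$$Y_k^2\le\Big(\sum_{|u|=k}w(u)r(u)\Big)\Big(\sum_{|u|=k}\frac1{r(u)}\Big)\le(1+k\ln b)\sum_{|u|=k}w(u)r(u).$$
Taking expectations and summing over $k$ gives $\sum_k\mathbb E_{\mathbb Q}Y_k^2\le(1+D\ln b)\,\mathrm{OPT}$. Combine this with (6). ∎

**Proof of Corollary 1.** Each ratio in (3) involves at most $2D$ logits. Changing each logit by at most $1/D$ multiplies the ratio by at most $e^2$. Theorem 3 then gives $H(\theta^*)\le H^*$. ∎

A factor of $D$ in Theorem 3 is necessary. Attach two paths of length $D$ to the root, place the solution at the end of a uniformly random one, and make the observations constant. Then $\mathrm{OPT}\le2D$. For any logits, (3) gives
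$$H\ge\sum_{u,v}\Big(\frac{c(u)}{c(v)}+\frac{c(v)}{c(u)}\Big)\ge2D^2,$$
where $u$ ranges over one path and $v$ over the other.

## Appendix D. Inference-time Separation

**Proof of Theorem 4.** Let $\Sigma=\{1,\dots,D^2\}$, and index the family by $s\in\Sigma^{D-1}$. Nodes are binary strings of length at most $D$.

To draw a problem from $\mathcal P_s$, choose a uniform solution $a\in\{0,1\}^D$ and independent uniform symbols $\sigma_1,\dots,\sigma_{D-1}\in\Sigma$. A node of depth $j\in\{1,\dots,D-1\}$ displays $\sigma_j$ if its last bit equals $a_j$, and displays $s_j$ otherwise. If it displays $o$, both of its children have as feature the standard basis vector indexed by $(j,o)$. The children of the root have feature zero.

*Part 1.* Let $\theta^*$ equal $-\ln D$ on the coordinates $(j,s_j)$, and zero elsewhere. Then $\|\theta^*\|\le R:=\sqrt D\ln D$.

Put $\lambda_j=1/D$ if $\sigma_j=s_j$, and $\lambda_j=1$ otherwise. Under $\theta^*$,
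$$c(z_k)=\prod_{j<k}\lambda_j\ge\prod_{j=1}^{D-1}\lambda_j,\qquad\sum_{|v|=i}c(v)=2\prod_{j<i}\Big(\lambda_j+\frac1D\Big)\le2e.$$
The $\lambda_j$ are independent and $\mathbb E\lambda_j^{-1}\le1+1/D$, so $\mathbb E[1/c(z_k)]\le e$. By (3),
$$H(\theta^*)\le2\sum_{k=1}^D\sum_{i=1}^D\mathbb E\,\frac{\sum_{|v|=i}c(v)}{c(z_k)}\le4e^2D^2<30D^2.$$

Take $\Theta=[-\ln D,0]^d$. For $\theta\in\Theta$, the two children of a node have equal softmax weight in $[1/D,1]$. So setting (B) holds with $\gamma=1/(D+2)$. Apply Theorem 2 with $H^*=30D^2$ and $\varepsilon=1$. None of the algorithm's parameters depends on $s$.

*Part 2.* Let $s$ be uniform. A node of depth $j$ on a solution path displays that problem's $\sigma_j$. Every demonstration, at every level, is therefore a function of its own pair $(a,\sigma)$. So the training data are jointly independent of $s$ and of the test problem's pair $(a,\sigma)$.

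The features of the test tree are determined by a table giving, for each depth $j$, the symbols displayed after bit $0$ and after bit $1$. These two entries are $\sigma_j$ and $s_j$, in an order determined by $a_j$. Given $a$ and the training data, all entries are independent and uniform on $\Sigma$. Hence $a$ is uniform on $\{0,1\}^D$ given the table, the training data and the learner's random seed.

Condition on these three objects. Until the learner submits $a$, every verdict is a rejection, so its $T$ submissions follow a fixed list. That list contains $a$ with probability at most $T2^{-D}$. ∎
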